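# The Value of Uncertain Switch-Points in Histogram Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The switch-code averages over the sample sizes at which one predictor hands over to the next. Existing analyses treat the uncertainty about these switch-points as a cost. We ask whether it is a cost at all. For histogram density estimation we compare the code with an oracle that knows the density and selects the best number of bins before every prediction. The original switch-code matches this oracle asymptotically, so its $O(n^{1/3}\log\log n)$ redundancy bound can be replaced by an exact constant times $n^{1/3}$. With a different prior on the same switch-points it beats the oracle by more than 21% on every positive, non-uniform Lipschitz density, and by more than 48% on some. The saving is the free energy of a Brownian directed polymer. The later switch distribution beats the oracle without any modification: with its standard prior, the ratio of the redundancies tends to $(128/243)^{1/3}$ for every such density.

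## 1 Introduction

A histogram predictor needs more bins as the sample grows. The switch-code of Van Erven, De Rooij and Grünwald [1] leaves the timing of each extra bin to a Bayesian mixture. Here we determine what that mixture loses or gains.

Let $X_1,X_2,\dots$ be independent with a density $f$ on $[0,1]$ that is Lipschitz, positive and not constant. This covers every density considered in [1] except the uniform one. The histogram with $m$ equal bins predicts with
$$f_m(x\mid X^t)=m\,\frac{n_x+1}{t+m},$$
where $n_x$ counts the observations in the bin of $x$. Using natural logarithms, put
$$\lambda_{m,t}=\log\frac{f_m(X_{t+1}\mid X^t)}{f(X_{t+1})}.$$
A prior $W$ on *paths* $(m_0,m_1,\dots)$ of bin numbers defines a code. Its likelihood ratio against $f$ and its expected redundancy are
$$Z_n=E_W\exp\sum_{t<n}\lambda_{m_t,t},\qquad R_n(W)=-E\log Z_n. \tag{1}$$
In the switch-code the path is $m_t=\min\{i:s_i>t\}$ for random switch-points $s_1,s_2,\dots$, so the number of bins never decreases. The switch distribution [2] may also jump back.

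**The Oracle** Our benchmark is
$$R_n^*=\sum_{t<n}E\inf_m \mathrm{KL}\big(f\,\|\,f_m(\cdot\mid X^t)\big).$$
No rule that selects the number of bins from past data has smaller redundancy, even if it knows $f$.

**The Central Idea** Histograms with $m$ and $m+1$ bins have almost the same risk. However, their grids drift a full bin apart across the interval, so the difference between them is of the same order as their errors. A path through about $n^{1/3}$ histograms spends about $n^{2/3}$ steps on each. In that time the log-likelihood difference between neighbours fluctuates by a constant. A mixture can therefore gain a constant at every switch-point, and these gains add up to the order of the whole redundancy.

**Results** We prove the following asymptotics.

| Prior | Behaviour of $R_n/R_n^*$ |
|---|---|
| Switch-code with the prior of [1] | tends to $1$ |
| Switch-code with locally uniform switch-points | eventually below $0.783$ for all $f$, and below $0.511$ for some |
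| Switch distribution, prior $1/(m(m+1))$ on bins | tends to $(128/243)^{1/3}\approx0.808$ |
| Switch distribution, universal prior on bins | tends to $(25/72)^{1/3}\approx0.703$ |

Section 2 relates the log-likelihoods to Gaussian noise. Section 3 derives the second row from an exact formula. Section 4 proves a lower bound, which Section 5 uses to obtain the three limits.

## 2 Redundancy of Neighbouring Histograms

Write $\{y\}$ for the fractional part of $y$, and let
$$\chi(y)=\{y\}-\tfrac12,\qquad q(u)=\{u\}(1-\{u\})=\int_0^1(\chi(y+u)-\chi(y))^2dy.$$
The density enters our results through
$$g=\frac{f'^2}{f},\qquad b=\frac1{12}\int g>0,\qquad b_j=\frac12\int g(x)\,q(jx)\,dx .$$
Since $q$ is periodic with mean $1/6$, we have $b_j\to b$.

Let $d_{m,t}=f_m(\cdot\mid X^t)/f-1$, $\|h\|^2=\int h^2f$ and $\kappa_t=t^{-1/3}\sqrt{\log t}$. We often drop the index $t$. Because $1/(t+1)\le f_m\le t+1$, we always have
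$$|\lambda_{m,t}|\le\log(t+1)+O(1). \tag{2}$$

**Lemma 1 (Distances between Histograms).** *There is a $c_f>0$ such that for every $A\ge1$ there are events $G_t$, determined by $X^t$ and of probability $1-O(t^{-10})$, on which the following hold. For all $m\geq 1$,*
$$\Big(\int|f_m-f|\Big)^2\ge c_f\max\{m^{-2},\min(m/t,1)\}. \tag{3}$$
*Uniformly for $t^{1/3}/A\le m\le At^{1/3}$ and $1\le j\le m$, we have $\sup|d_m|=O(\kappa_t)$ and*
$$\|d_m\|^2=\frac b{m^2}+\frac mt+o(t^{-2/3}), \tag{4}$$
$$\tfrac12\|d_m-d_{m+j}\|^2=\frac{b_j}{m^2}+\frac m{3t}+\big(o(1)+O(j/m)\big)t^{-2/3}. \tag{5}$$

*Proof.* Let $K_m(x,y)$ equal $m$ if $x$ and $y$ share a bin, and $0$ otherwise. Let $\Pi_m$ be the corresponding bin-averaging operator, and put $\hat f_m=t^{-1}\sum_{i\le t}K_m(\cdot,X_i)$. We take $G_t$ to be the intersection of the polynomially many concentration events below.

Bernstein's inequality gives $\sup|\hat f_m-\Pi_mf|=O(\kappa_t)$. Also $f_m-\hat f_m=\frac m{t+m}(1-\hat f_m)=O(t^{-2/3})$. This bounds $\sup|d_m|$, and allows us to replace $f_m$ by $\hat f_m$ in (4) and (5). We split each of the resulting functions into bias and noise.

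*Bias.* Almost everywhere differentiability and bounded convergence give
$$m(f-\Pi_mf)-f'\chi(m\,\cdot)\to0\quad\text{in }L^2. \tag{6}$$
So $m^2$ times the squared bias in (4) is $\int g(x)\chi(mx)^2dx+o(1)$. For $d_m-d_{m+j}$ the corresponding quantity is
$$\int g(x)\big(\chi(mx)-\chi(mx+jx)\big)^2dx+o(1)+O(j/m).$$
Replacing $g$ by $\Pi_mg$ changes these integrals by $o(1)$. On the bin starting at $k/m$, the two squared factors have averages $1/12$ and $q(jk/m)+O(j/m)$. As $q$ is Lipschitz, the integrals are $b+o(1)$ and $2b_j+o(1)+O(j/m)$.

*Noise.* Let $K$ be $K_m$ or $K_m-K_{m+j}$. The noise is $\nu=t^{-1}\sum_i\xi_i$, with $\xi_i=(K(\cdot,X_i)-EK(\cdot,X_i))/f$. Since $f(y)/f(x)=1+O(1/m)$ on the support of $K$,
$$tE\|\nu\|^2=\iint K^2+O(1).$$
Clearly $\iint K_m^2=m$. Now measure lengths in units of $1/(m+j)$ and put $u=\{jk/m\}$. The finer grid cuts the bin starting at $k/m$ into pieces of length $1-u$, $u+O(j/m)$ and possibly $O(j/m)$. Hence
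$$\iint K_mK_{m+j}=\sum_{k<m}\big(1-2q(jk/m)+O(j/m)\big)=\tfrac23m+O(j),$$
and $\frac12\iint(K_m-K_{m+j})^2=m/3+O(j)$.

*Concentration.* We use Talagrand's inequality in the following form [3]. If independent centred vectors satisfy $\|\xi_i\|\le U$ and $\sup_{\|h\|\le1}\sum_iE\langle h,\xi_i\rangle^2\le V$, then $S=\|\sum\xi_i\|$ satisfies
$$\Pr\Big(|S-ES|>C\big(\sqrt{(V+U\,ES)x}+Ux\big)\Big)\le2e^{-x}$$
for a universal $C$. Here $U=O(\sqrt m)$ and $ES=O(\sqrt{mt})$. Moreover $V=O(t)$, because $\Pi_m$ is an $L^2$ contraction. Thus $\|\nu\|=(E\|\nu\|^2)^{1/2}+O(\sqrt{\log t/t})$. By Bernstein's inequality, the inner product of $\nu$ with the bias is $O(t^{-1/3}\sqrt{\log t/t})$. This proves (4) and (5).

*All bin numbers.* Since $f_m$ is constant on bins, $\int|f_m-f|\ge\frac12\int|f-\Pi_mf|$. The right side is positive for each $m$, and by (6) it is of exact order $1/m$. This gives the first term in (3), and settles $m\le t^{1/3}$.

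If $m>Dt$, then $\int|f_m-1|\le2/D$. For a large constant $D=D(f)$ this gives $\int|f_m-f|\ge\frac12\int|1-f|$.

For $t^{1/3}<m\le Dt$, each bin count $N$ has variance of order $t/m$ and fourth central moment $O((t/m)^2)$. By Hölder's inequality, $E|N-EN|$ is of order $\sqrt{t/m}$. Also $E|N-x|\ge\frac12E|N-EN|$ for every real $x$. Summing over bins shows that $E\int|f_m-f|$ is at least of order $\sqrt{m/t}$. Changing one observation changes the integral by at most $2/t$. By the bounded differences inequality, its deviation from the mean is $O(\sqrt{\log t/t})$, which is negligible. □

Put $r=\frac34(2b)^{1/3}$. We will repeatedly use that, for $\alpha,\alpha'>0$,
$$\min_{m>0}\frac12\Big(\frac{\alpha b}{m^2}+\frac{\alpha'm}t\Big)=\alpha^{1/3}\alpha'^{\,2/3}\,r\,t^{-2/3}. \tag{7}$$

**Proposition 2 (Redundancy of the Oracle).** $R_n^*\sim3rn^{1/3}=\frac94(2bn)^{1/3}$.

*Proof.* By (2) we may restrict attention to $G_t$. In the range of (4), the divergence is $\frac12\|d_m\|^2+O(\kappa_t^3)$. Outside that range it is at least $\frac12c_fAt^{-2/3}$, by (3) and Pinsker's inequality. Take $A$ large, apply (7) and sum over $t$. □

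Now fix $c>0$ and put $\mu=\frac12(b/c^2+c)$. A *block* at sample size $\tau\to\infty$ consists of an interval $T$ of sample sizes, all $(1+o(1))\tau$, and a set $\mathcal M$ of bin numbers, all $(c+o(1))\tau^{1/3}$. For fixed $\beta>0$ and any distribution $W$ on $\mathcal M^T$, define
$$F(z)=\beta^{-1}\log E_W\exp\Big(\beta\sum_{t\in T}z_{m_t,t}\Big).$$

**Lemma 3 (Gaussian Replacement).** *Let $(Y_{m,t})_{m\in\mathcal M}$, $t\in T$, be independent centred Gaussian vectors with coordinate variances $O(\tau^{-2/3})$. Suppose that, uniformly in $t$ and $m\ne m'$,*
$$\tfrac12E(Y_{m,t}-Y_{m',t})^2\le\Big(\frac{b_{|m-m'|}}{c^2}+\frac c3+o(1)\Big)\tau^{-2/3}. \tag{8}$$
*Then*
$$EF(\lambda)\ge EF(Y)-(\mu+o(1))\,|T|\,\tau^{-2/3}. \tag{9}$$
*The same holds with both inequalities reversed.*

*Proof.* Take $Y$ independent of the data. Start from the array $Y-\mu\tau^{-2/3}$ and replace its columns by those of $\lambda$, in increasing order of $t$. At step $t$, condition on $X^t$ and on the later Gaussian columns. As a function of column $t$, $F$ is then a constant plus
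$$\beta^{-1}\log\sum_mp_me^{\beta z_m}=\sum_mp_mz_m+\frac\beta4\sum_{m,m'}p_mp_{m'}(z_m-z_{m'})^2+O(\max_m|z_m|^3),$$
where the probability vector $p$ is fixed by the conditioning.

On $G_t$ we have $\lambda_m=d_m-\frac12d_m^2+O(\kappa_\tau^3)$, evaluated at $X_{t+1}$, and $\int d_mf=0$. By (4), the linear terms for the old and new columns have the same expectation up to $o(\tau^{-2/3})$. By (5) and (8), the quadratic terms are ordered as required, up to the same error. Both remainders have expectation $O(\kappa_\tau^3)=o(\tau^{-2/3})$. The complement of $G_t$ is negligible by (2). Now sum over $t$. □

## 3 Locally Uniform Switch-Points

Fix $c>0$, and let
$$t_k=\lfloor(k^6-1)/c^3\rfloor+k-1,\qquad T_k=\{t_k,\dots,t_{k+1}-1\}\qquad(k\ge1).$$
Define the prior $W_c$ as follows. Independently for each $k$, the $2k+1$ switch-points $s_i$ with $k^2\le i<(k+1)^2$ are the sorted values of independent uniform draws from $T_k$. Every path then satisfies $m_t\sim ct^{1/3}$. By (4), *each single path* has redundancy $(3\mu+o(1))n^{1/3}$.

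To describe their mixture, let $B_0,B_1,\dots$ be jointly Brownian motions, possibly correlated. With $u_0=0$ and $u_{N+1}=N$, set
$$\mathcal Z_N=\frac{N!}{N^N}\int_{0<u_1<\dots<u_N<N}\exp\sum_{i=0}^N\big(B_i(u_{i+1})-B_i(u_i)\big)\,du .$$
For independent $B_i$ this is the normalised partition function of the O'Connell–Yor polymer [4].

**Theorem 4 (Theorem 5 and Lemma 6 from [5]).** *If the $B_i$ are independent with variance $v$ per unit time, then $N^{-1}\log\mathcal Z_N$ converges in probability to*
$$\Phi(v)=\min_{\theta>0}\big(v\theta-\psi(\theta)\big)-\log v-1,$$
*where $\psi$ is the digamma function.*

The expectations converge too, because $\operatorname{Var}\log\mathcal Z_N\le vN$ by the Gaussian Poincaré inequality.

Histograms lead to the covariance
$$\operatorname{Cov}(B_i(1),B_{i'}(1))=\mathbf 1\{i=i'\}+\frac3{c^3}\int_0^1\!\!\int_0^1g(x)\chi(y+ix)\chi(y+i'x)\,dy\,dx. \tag{10}$$
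It is positive definite, depends only on $|i-i'|$, and gives
$$\tfrac12E(B_i(1)-B_{i+j}(1))^2=1+3b_j/c^3 .$$
The sequence $E\log(N^N\mathcal Z_N/N!)$ is superadditive, as one sees by restricting the integral for $N+N'$ to $u_N<N<u_{N+1}$. It is $O(N)$ by Jensen's inequality. Hence the free energy
$$\varphi_f(c)=\lim_{N\to\infty} N^{-1}E\log\mathcal Z_N$$
exists for the covariance (10).

Call $f$ *balanced* if $g(x)+g(1-x)$ is constant almost everywhere. An example is $f(x)=\frac37(1+x)^2$. Since $q(j(1-x))=q(jx)$, a balanced density has $b_j=b$ for all $j$.

**Theorem 5 (Exact Redundancy with Uniform Switch-Points).** *For every $c>0$,*
$$\lim_{n\to\infty}\frac{R_n(W_c)}{n^{1/3}}=\frac32\Big(\frac b{c^2}+c\Big)-c\,\varphi_f(c).$$
*If $0\le b_-\le b_j\le b_+$ for all $j\geq1$, then*
$$\Phi(1+3b_-/c^3)\le\varphi_f(c)\le\Phi(1+3b_+/c^3). \tag{11}$$
*In particular, $\varphi_f(c)=\Phi(1+3b/c^3)$ for balanced $f$.*

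*Proof.* The path on $T_k$ depends only on the $k$th batch of switch-points, and the batches are independent. So $\log Z_{t_{k+1}}-\log Z_{t_k}=F(\lambda)$, with $\beta=1$, $T=T_k$ and $\mathcal M=\{k^2,\dots,(k+1)^2\}$. Put $N=2k+1$ and $L=|T_k|$, so that $N/L\sim(c/3)t_k^{-2/3}$. With $B$ as in (10), let
$$Y_{k^2+i,\,t_k+l}=B_i\big((l+1)N/L\big)-B_i\big(lN/L\big).$$
Then (8) holds with equality.

The quantity $F(Y)$ is $\log\mathcal Z_N$ with each $u_i$ rounded down to a multiple of $N/L$. Rounding changes the exponent by at most $2N$ times the largest oscillation of one of $B_0,\dots,B_N$ over a grid cell. That oscillation has mean $O(\sqrt{(N/L)\log L})=o(1)$. Lemma 3 therefore gives
$$EF(\lambda)=\big(\varphi_f(c)-3\mu/c+o(1)\big)N. \tag{12}$$
Summing over batches, and using $k^2\sim ct_k^{1/3}$, proves the limit along $n=t_k$. It extends to all $n$ because $R_n$ is non-decreasing and $t_{k+1}/t_k\to1$.

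Finally, repeat the argument with independent $B_i$ of variance $1+3b_\mp/c^3$. Then (8) or its reverse holds. Comparing the resulting bounds on $EF(\lambda)$ with (12), and using Theorem 4, gives (11). □

The constant $c$ need not be tuned to $f$.

**Corollary 6 (The Switch-Code Beats the Oracle).** *Let $W$ be a fixed mixture of the priors $W_c$ that gives positive weight to every rational $c>0$. Then*
$$\limsup_{n\to\infty}\frac{R_n(W)}{R_n^*}\le\big(1-\tfrac23\Phi(1)\big)^{2/3}<0.783 .$$
*For balanced $f$ the limit superior is below $0.511$.*

*Proof.* For every rational $c$ we have $R_n(W)\le R_n(W_c)+O(1)$. The bounds in (11) are continuous in $c$, so we may optimise them over real $c$. The first claim follows from $b_-=0$, equation (7) and $\Phi(1)=0.46105\ldots$

For balanced $f$, put $v=1+3b/c^3$. The limiting ratio for $W_c$ is then
$$\frac49\Big(\frac3{2(v-1)}\Big)^{1/3}\Big(1+\frac v2-\Phi(v)\Big).$$
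Take $v=\psi'(3/5)=3.6362\ldots$, so that the minimum defining $\Phi$ is at $\theta=3/5$. Then $\Phi(v)=1.4314\ldots$ and the ratio is $0.5107\ldots$ □

## 4 A Lower Bound on the Redundancy

A prior that makes switches expensive can collect only part of the noise. To measure this, put $M=n^{1/3}$ and fix $\epsilon,\eta\in(0,1)$. Cut the integers in $[\epsilon n,n)$ into $N\le M$ consecutive *windows*, each of length between $M^2$ and $2M^2$.

A path labels each window as follows. The label is *busy* if $m_t\ne m_{t-1}$ for some $t$ in the window. Otherwise it is the bin number in use, except that all numbers above $M^{1+\eta}$ receive the label $\infty$. The sequence $p$ of labels is the *outline* of the path. Write $W(p)$ for its prior mass and $|p|$ for its number of busy windows. Adjacent windows that are not busy have the same label.

**Proposition 7 (Lower Bound from Outlines).** *Let $0<\gamma<1$. Suppose there is an $\eta$ such that, for every $\epsilon$ and every constant $D>0$,*
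$$\log\sum_pW(p)^\gamma e^{D|p|}=o(M). \tag{13}$$
*Then*
$$\liminf_{n\to\infty}\frac{R_n(W)}{R_n^*}\ge\rho(\gamma):=(1-\gamma)^{1/3}(1-\gamma/3)^{2/3}.$$

*Proof.* Take $\epsilon$ small and put $r_t=(\rho(\gamma)r-\epsilon)t^{-2/3}$. The sum of $r_t$ over one window is $O(1)$.

*Step 1: one prediction.* Call $m$ *central* if $M/A\le m\le AM$, and use the events $G_t$ of Lemma 1 with constant $A/\epsilon$. Split the central numbers into $Q$ intervals of nearly equal length, called *classes*. For central $m$, on $G_t$, let $\bar d_{m,t}$ be the average of $d_{m',t}$ over the class of $m$. In all other cases let $\bar d_{m,t}=0$. Put $y_{m,t}=\lambda_{m,t}-\bar d_{m,t}(X_{t+1})$.

We claim that if $A$, then $Q$, then $n$ are large enough, then on $G_t$
$$E[e^{\gamma y_{m,t}}\mid X^t]\le e^{-\gamma r_t}\qquad\text{for all }m\text{ and }\epsilon n\le t<n. \tag{14}$$
For non-central $m$ we use Pinsker's inequality for Rényi divergence [6, Theorem 31], which states that
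$$\int f_m^\gamma f^{1-\gamma}\le\exp\Big(-\frac{\gamma(1-\gamma)}2\Big(\int|f_m-f|\Big)^2\Big). \tag{15}$$
By (3) the squared integral is at least $c_fA/M^2$. As $c_f$ does not depend on $A$, this gives (14).

For central $m$, taking averages over its class,
$$\|d_m-\bar d_m\|^2=\operatorname{avg}_{m'}\|d_m-d_{m'}\|^2-\tfrac12\operatorname{avg}_{m',m''}\|d_{m'}-d_{m''}\|^2\le\frac b{m^2}+\frac m{3t}+\epsilon t^{-2/3}.$$
The inequality follows from (5), because $b_j\to b$, the classes grow with $n$, and $j/m=O(1/Q)$ within a class. Moreover
$$E[e^{\gamma y_{m,t}}\mid X^t]=1-\frac\gamma2\|d_m\|^2+\frac{\gamma^2}2\|d_m-\bar d_m\|^2+O(\kappa_t^3).$$
Now (14) follows from (4) and from (7) with $\alpha=1-\gamma$ and $\alpha'=1-\gamma/3$.

*Step 2: very fine histograms.* With probability tending to one,
$$\sum_{t\in T}\lambda_{m,t}\le-\sum_{t\in T}r_t\qquad\text{for all windows }T\text{ and all }m>M^{1+\eta}. \tag{16}$$
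Indeed, if $m=1$ or $M^{1+\eta}<m\le n^3$, then (3) and (15) give
$$E\prod_{t\in T}\mathbf 1_{G_t}e^{\gamma\lambda_{m,t}}\le\exp\big(-\tfrac12\gamma(1-\gamma)c_fM^\eta\big).$$
Markov's inequality and a union bound handle these $m$. Also, with probability $1-O(1/n)$ no two observations lie within $n^{-3}$ of each other. On that event every $m>n^3$ has $f_m(X_{t+1}\mid X^t)=m/(t+m)\le1$, so $\lambda_{m,t}\le\lambda_{1,t}$.

*Step 3: the class averages.* Let $S(p)$ be the sum of $\bar d_{m,t}(X_{t+1})$ over all $t$ in windows with a finite label $m$. For a large constant $D$, with probability tending to one,
$$S(p)\le\epsilon M+D|p|\qquad\text{for all }p. \tag{17}$$
To see this, note that the terms of $S(p)$ are martingale differences, bounded by $1$, with conditional variance at most $C/M^2$ for some $C\ge1$. So $Ee^{\alpha S(p)}\le e^{C\alpha^2M}$ for $0<\alpha\le1$. Since $S(p)$ depends on the labels only through their classes, there are at most $\binom Nk(Q+1)^{k+1}$ different sums with $|p|=k$. Hence (17) fails with probability at most
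$$(Q+1)\,e^{(C\alpha^2-\alpha\epsilon)M}\big(1+(Q+1)e^{-\alpha D}\big)^M .$$
This tends to zero for $\alpha=\epsilon/(2C)$ and large $D$.

*Step 4: summing over outlines.* Given $p$ with $W(p)>0$, call $t<n$ *free* if $t<\epsilon n$ or $t$ lies in a busy window. Define
$$U_p=E_W\Big[\prod_{t\text{ free}}e^{\lambda_{m_t,t}}\,\Big|\,p\Big],\qquad V_p=\prod_{t\text{ with finite label }m}\mathbf 1_{G_t}\,e^{y_{m,t}+r_t}.$$
Truncate both products at a running sample size. At a free step $U_p$ makes a martingale step and $V_p$ is unchanged. At any other step $U_p$ is unchanged and $V_p^\gamma$ makes a supermartingale step, by (14). By concavity of $x^\gamma$, it follows that $E(U_pV_p)^\gamma\le1$.

If (16), (17) and all $G_t$ with $\epsilon n\le t<n$ hold, then for a constant $D'$
$$Z_n\le\exp\Big(\epsilon M-\sum_{\epsilon n\le t<n}r_t\Big)\,\Sigma,\qquad\Sigma=\sum_pW(p)e^{D'|p|}U_pV_p .$$
Subadditivity of $x^\gamma$ and (13) give $E\Sigma^\gamma\le e^{o(M)}$. So $\Sigma\le e^{\epsilon M}$ with probability tending to one. Consequently
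$$-\log Z_n\ge\big(3(\rho(\gamma)r-\epsilon)(1-\epsilon^{1/3})-3\epsilon\big)M$$
with probability tending to one. Since $E\max(\log Z_n,0)\le EZ_n=1$, the same bound holds for $R_n$ up to $o(M)$. Let $\epsilon\to0$ and apply Proposition 2. □

## 5 Redundancy of the Published Codes

Both published codes draw switch-points from a positive mass function $w(t)=t^{-a'+o(1)}$ with $a'\ge1$. Its tail is $t^{1-a'+o(1)}$, so its hazard is
$$h(t)=\frac{w(t)}{\sum_{s\ge t}w(s)}=t^{-1+o(1)}.$$
Let $H=M^{-1+o(1)}$ be the largest sum of $h$ over a window. Let $J=\lfloor M^{1+\eta}\rfloor+1$ be the number of labels other than busy.

**Theorem 8 (The Original Switch-Code).** *Let $s_1,s_2,\dots$ be independent with a positive mass function $w(t)=t^{-1+o(1)}$, as in Theorem 5 of [1]. Then $R_n(W)\sim R_n^*$.*

*Proof.* For the upper bound, take $c=(2b)^{1/3}$ and the path that uses $k^2$ bins throughout $T_k$. By (4) its redundancy is $(3r+o(1))n^{1/3}$. The code follows this path on $T_1,\dots,T_K$ if, for each $k\le K$,
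$$s_{k^2}=t_{k+1}\qquad\text{and}\qquad s_i\le t_{k+1}\ \text{ for }k^2<i<(k+1)^2.$$
The tail of $w$ tends to zero, so this event has code length $\sum_{k\le K}(O(\log(k+1))+o(k))=o(K^2)=o(n^{1/3})$.

For the lower bound, we verify (13) for every $\gamma$, taking $\eta<\gamma$. Given the path before $t$, it changes at $t$ with probability $h(t)$. Hence $W(p)\le H^{|p|}$. Paths are non-decreasing, so the number of outlines with $|p|=k$ is at most
$$\binom Nk\binom{J+k}{k+1}\le\frac{N^k(2J)^{k+1}}{k!^2}.$$
The sum in (13) is therefore at most $2J\exp\big(2\sqrt{2e^DH^\gamma NJ}\big)$. The logarithm of this bound is at most $M^{1-(\gamma-\eta)/2+o(1)}=o(M)$. Finally, $\rho(\gamma)\to1$ as $\gamma\to0$. □

In [1] the list of histograms may be cut off at any length of at least $\lceil n^{1/3}\rceil$. The same upper bound with $c=1/2$ then gives $O(n^{1/3})$, so the factor $\log\log n$ disappears in that case too.

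The switch distribution [2] draws its first histogram from a prior $\pi$. After each draw it stops switching with a fixed probability in $(0,1)$. Otherwise it draws the next switch-point from $w$, conditioned to be later than the previous one, and a fresh histogram from $\pi$.

**Theorem 9 (The Switch Distribution).** *Let $w$ and $\pi$ be positive, with $w(t)=t^{-a'+o(1)}$ and $\pi(m)=m^{-a+o(1)}$, where $a,a'\ge1$. Then*
$$\lim_{n\to\infty}\frac{R_n(W)}{R_n^*}=\rho\Big(\frac1{1+a}\Big)=\frac{\big(a(3a+2)^2/9\big)^{1/3}}{1+a}.$$

The prior $\pi(m)=1/(m(m+1))$ has $a=2$, which gives $(128/243)^{1/3}$. Rissanen's universal prior has $a=1$, which gives $(25/72)^{1/3}$.

*Proof. Lower bound.* Given the path before a window, the window is busy with probability at most $H$. It is busy and ends with $m$ bins with probability at most $H\pi(m)$. An outline is determined by its first label, its busy windows and the label following each of them. Hence the sum in (13) is at most
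$$J\Big(1+e^DH^\gamma\Big(2+\sum_{m<J}\pi(m)^\gamma\Big)\Big)^N .$$
Here $2+\sum_{m<J}\pi(m)^\gamma=M^{(1+\eta)\max(1-a\gamma,0)+o(1)}$. If $\gamma>1/(1+a)$ and $\eta$ is small, the product of this with $H^\gamma$ tends to zero, so (13) holds. Apply Proposition 7 and let $\gamma$ decrease to $1/(1+a)$.

*Upper bound.* Now let $\gamma=1/(1+a)$. By (7) we can choose $c$ so that, with $v=b/c^2+c/3$,
$$\mu-\gamma v/2=\rho(\gamma)r.$$
Put $\Lambda=2/(3\gamma^2v)$, and divide the sample sizes from $3$ onwards into rounds. A round starting at $\tau$ consists of a *gap* of $\lceil\tau^{2/3}/\log\tau\rceil$ steps, followed by an interval $T$ of $L=\lceil\Lambda\tau^{2/3}\log\tau\rceil$ steps. Its candidate histograms are
$$\mathcal M=\big\{\lceil c\tau^{1/3}\rceil+i\lceil\log\tau\rceil:0\le i\le\tau^{1/3}/\log^2\tau\big\}.$$
Let $\hat m\in\mathcal M$ maximise $\sum_{t\in T}\lambda_{m,t}$.

By monotonicity of $R_n$ we may assume that $n$ ends a round. We bound $Z_n$ below by keeping only the terms that start with one bin and switch exactly once in each gap, to that round's $\hat m$, and nowhere else. The hazard sums to $\tau^{-1/3+o(1)}$ over a gap. Also $\pi(\hat m)=\tau^{-a/3+o(1)}$ and $\prod_{t<n}(1-h(t))\ge n^{-O(1)}$. So the retained terms have total prior mass at least
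$$n^{-O(1)}\prod_{\text{rounds}}\tau^{-1/(3\gamma)+o(1)}. \tag{18}$$

The gaps are negligible. On $G_t$ we have $\lambda_{m,t}=d_{m,t}(X_{t+1})+O(\kappa_\tau^2)$, and a gap has length $O(\kappa_\tau^{-2})$. Consider the largest value of $|\sum_t\lambda_{m,t}|$ over subintervals of the gap and over candidates of this round and the previous one. By Azuma's inequality and (2), its mean is $O(\sqrt{\log\tau})$.

On $T$ we apply Lemma 3, with the uniform distribution on the constant paths in $\mathcal M$ and with independent $Y_{m,t}$ of variance $v\tau^{-2/3}$. Condition (8) holds because distinct candidates differ by at least $\log\tau$, and $b_j\to b$. For this distribution,
$$F(z)\le\max_m\sum_{t\in T}z_{m,t}\le F(z)+\beta^{-1}\log|\mathcal M|,\qquad\log|\mathcal M|\sim\tfrac13\log\tau .$$
The expected Gaussian maximum is asymptotic to
$$\sqrt{2Lv\tau^{-2/3}\log|\mathcal M|}\sim\frac2{3\gamma}\log\tau.$$
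Since $\beta$ may be any constant, Lemma 3 yields
$$E\sum_{t\in T}\lambda_{\hat m,t}\ge\Big(\frac2{3\gamma}-\mu\Lambda-o(1)\Big)\log\tau .$$
Together with (18), this shows that each round contributes at most
$$\Big(\mu\Lambda-\frac1{3\gamma}+o(1)\Big)\log\tau=\big(\mu-\gamma v/2+o(1)\big)L\tau^{-2/3}$$
to the bound on the redundancy. Summing over rounds gives $R_n\le(3\rho(\gamma)r+o(1))n^{1/3}$. □

## 6 Discussion

**Related Work** Rissanen, Speed and Yu [7] obtained redundancy $O(n^{1/3})$ with a fixed schedule, and Yu and Speed [8] showed that this order is minimax. The closest earlier results are the $O(n^{1/3}\log\log n)$ bound of [1], and the $O(n^{1/3})$ bound and oracle comparisons for the switch distribution in [2]. Those bounds, like the regret bounds in [9], compare the code with one path or selection rule plus an overhead. They do not give a ratio below one or identify the limit. The single-histogram expansion (4) is of a classical type [10].

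That averaging can improve on selection is known from Scott's averaged shifted histogram [11] and from random forests [12]. Those estimators average by design, and they attain faster rates for smoother densities. Our results measure how much a code gains when it was built only to time the changes between models.

Directed polymers have been linked to tree codes [13] and to growth under reallocation [14]. The formula for $\Phi$ was conjectured in [4] and proved in [5]. The gain in Theorem 9 comes from a maximum of nearly independent Gaussians, as in the frozen phase of Derrida's random energy model [15]. Lemma 3 combines Lindeberg's replacement method with Chatterjee's proof of the Sudakov–Fernique inequality [16]. Proposition 7 adapts the fractional moment method for disordered systems; see for example [17].

**Future Work** We have not determined the best prior on non-decreasing paths, and the constants in Corollary 6 need not be optimal. For unbalanced densities we know $\varphi_f(c)$ only as a limit and through the bounds (11). All our results are asymptotic, and the proof of Theorem 9 suggests that convergence there is slow. It would be useful to know at what sample size the oracle is first overtaken.
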